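\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\mF{\mathcal{F}}
\def\mG{\mathcal{G}}
\def\mE{\mathcal{E}}
\def\mN{\mathcal{N}}
\def\kl{\mathrm{kl}}
\def\one{\mathbf{1}}

\begin{document}
\title{Sharp Growth Rates for Adaptive Sequential Inference in Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of classes $k_n$ created by ASUGS, the one-pass clustering algorithm of Tsiligkaridis and Forsythe. They proved $k_n=O_P(\log^{1+\zeta\sqrt{\delta/2}}n)$ when a likelihood ratio is bounded by $\zeta$ and a Kullback--Leibler divergence by $\delta$. We find the optimal exponent under these two conditions. It is strictly smaller, and the bound holds almost surely. We then show that the likelihood ratio condition always fails for Gaussian mixture data, and give three results that do without it. For known covariance, the growth is always polylogarithmic, and $k_n/\log n$ has a finite positive limit whenever the fit is within a fixed tolerance infinitely often. For unknown covariance, an accurate fit at one time $N$ gives logarithmic growth, with a Gamma limit law, up to time $\exp(N^b)$. Finally, a one-scalar correction to the algorithm gives $k_n=O(\log n)$ almost surely for every data stream.
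\end{abstract}

\section{Introduction}
Dirichlet process mixture models (DPMM) allow the number of clusters to increase with the data. For streaming data they can be fitted in one pass, by sequential updating and greedy search (SUGS) \cite{WD} or by sequential variational approximation \cite{Lin}. The memory and the cost per sample of these methods are proportional to the current number of classes $k_n$, so the growth of $k_n$ determines their complexity.

This growth is governed by the concentration parameter $\alpha$. Under the prior with fixed $\alpha$, $k_n\sim\alpha\log n$ \cite{KH}. The number of clusters under the exact posterior is studied in \cite{MH,ALRZ}, and was recently shown to be of order $\log n$ for location mixtures with large fixed $\alpha$ \cite{Asc}. These results do not cover one-pass methods, whose labels are not posterior samples. Tsiligkaridis and Forsythe \cite{TF} introduced adaptive SUGS (ASUGS), in which $\alpha$ is proportional to $k_n$, so that each new class makes further ones more likely. Their main theorem bounds $k_n$ by a power of $\log n$ larger than one, assuming a bounded likelihood ratio (LR) and a bounded Kullback--Leibler (KL) divergence at all large times. We know of no later improvement.

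In this paper, we first determine the best exponent that those two assumptions allow. We then remove the LR assumption, which turns out to fail for Gaussian mixture data, and obtain the exponent one. This requires following the class parameters as well as the class count. We use ideas from the analysis of EM, namely the KL divergence as a Lyapunov function for online updates \cite{CM} and gradient inequalities for over-parameterized mixtures \cite{XFD,ZXFD}. In those works, and in the recent univariate theory of \cite{BB}, the number of fitted components is fixed. Here it tends to infinity, and the estimates must be uniform in it.

Section \ref{sec:alg} recalls the algorithm and the earlier bound, and Section \ref{sec:models} gives the Gaussian models. The optimal exponent is derived in Section \ref{sec:exp}. Section \ref{sec:log} contains the results without an LR bound, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

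\section{Sequential Allocation with an Adaptive Concentration Parameter}\label{sec:alg}
Let $y_i\in\RR^d$ be the observations, $\gamma_i$ their labels, and $\mF_n=\sigma(y_i,\gamma_i:i\le n)$. At time $n$, class $h$ has $m_h$ members and posterior predictive density $L_h$. The prior predictive density is $L_0$. For a fixed $\lambda>0$, define
\[
q_n=\sum_{h=1}^{k_n}\frac{m_h}{n}L_h,\qquad l_n=\frac{L_0}{q_n},\qquad \alpha_n=\frac{k_n}{\lambda+\log n}.
\]
ASUGS \cite[Algorithm 1]{TF} starts with $k_1=1$. The observation $y_{n+1}$ opens a new class, called an innovation, with probability
\begin{equation}\label{eq:tau}
\tau_n=\frac{\alpha_nl_n(y_{n+1})}{n+\alpha_nl_n(y_{n+1})}.
\end{equation}
Given that it does not, it joins class $h$ with probability proportional to $m_hL_h(y_{n+1})$. The posterior of the selected class is then updated.

Unless stated otherwise, the data are i.i.d.\ with density $p$. Write $D(\cdot\|\cdot)$ for the KL divergence. Theorem 2 of \cite{TF} assumes that, almost surely for all $n\ge N$,
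\[
\text{(H1)}\quad l_n\le\zeta\quad p\text{-a.e.},\qquad\qquad
\text{(H2)}\quad D(p\|q_n)\le\delta,
\]
and concludes that
\begin{equation}\label{eq:old}
k_n=O_P\big(\log^{1+\zeta\sqrt{\delta/2}}n\big),\qquad
\alpha_n=O_P\big(\log^{\zeta\sqrt{\delta/2}}n\big).
\end{equation}

Our analysis uses the quantities
\[
\omega_n=\frac1{n(\lambda+\log n)},\qquad
\tilde q_n=q_n+\frac{\alpha_n}{n}L_0,\qquad
u_n=\int\frac{p}{\tilde q_n}L_0,
\]
which satisfy $\EE[\tau_n|\mF_n]=k_n\omega_nu_n$. Comparison with an integral gives
\begin{equation}\label{eq:clock}
0\le\sum_{j=N}^{n-1}\omega_j-\log\frac{\lambda+\log n}{\lambda+\log N}\le\omega_N.
\end{equation}
The middle expression increases with $n$, and therefore converges.

\section{Conditional Likelihoods under Known \& Unknown Covariance}\label{sec:models}
We consider two conjugate models. In both, a class with covariance $\Sigma$ has the prior $\mN(\mu_0,\Sigma/c_0)$ on its mean. Put
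\[
c_h=c_0+m_h,\qquad \mu_h=\frac1{c_h}\Big(c_0\mu_0+\sum_{\gamma_i=h}y_i\Big).
\]
If $\Sigma$ is \emph{known}, then $L_h=\mN(\mu_h,(1+1/c_h)\Sigma)$. If it is \emph{unknown}, as in \cite{TF}, the precision of each class has a Wishart prior with $\nu_0>d-1$ degrees of freedom and scale $\Psi_0^{-1}$. With $\nu_h=\nu_0+m_h$,
\begin{align}
L_h(y)&=\frac{\Gamma(\frac{\nu_h+1}2)}{\Gamma(\frac{\nu_h+1-d}2)}\,
\frac{\det(\pi S_h)^{-1/2}}{\big(1+(y-\mu_h)^TS_h^{-1}(y-\mu_h)\big)^{(\nu_h+1)/2}},\label{eq:student}\\
S_h&=\Big(1+\frac1{c_h}\Big)\Big(\Psi_0+c_0\mu_0\mu_0^T+\sum_{\gamma_i=h}y_iy_i^T-c_h\mu_h\mu_h^T\Big).\nonumber
\end{align}
In both models, $L_0$ is the case $m_h=0$.

\begin{prop}\label{prop:fail}
In both models, $l_n(y)\to\infty$ as $|y|\to\infty$, for every $n$ and every history. If $p$ is a Gaussian mixture, (H1) therefore fails for every $n$ and $\zeta$.
\end{prop}
\begin{proof}
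For known covariance, each occupied class has a strictly smaller predictive covariance than $L_0$. For unknown covariance, $L_0(y)\asymp|y|^{-\nu_0-1}$, whereas $L_h(y)=O(|y|^{-\nu_0-2})$. There are finitely many classes, and a Gaussian mixture has full support.
\end{proof}

\section{Optimal Growth Exponent for the Number of Classes}\label{sec:exp}
In this section, $(q_n)$ may be any adapted sequence of positive densities. We start from two martingales that are familiar for P\'olya urns and Yule processes. Write $k^{[r]}=k(k+1)\cdots(k+r-1)$.

\begin{lem}\label{lem:mart}
Let $(k_n)$ be adapted, with $k_1=1$, increments in $\{0,1\}$, and $\PP(k_{n+1}=k_n+1|\mF_n)=k_nx_n$. Then:
\begin{enumerate}
\item[(a)] $k_n\exp(-\sum_{j<n}x_j)$ converges a.s.\ to a limit in $(0,\infty)$.
\item[(b)] $k_n^{[r]}/\prod_{j<n}(1+rx_j)$ is a martingale for each integer $r\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
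The process $\sum_{i<k_n}1/i-\sum_{j<n}x_j$ is a martingale. Its variance is at most $\EE\sum_n(k_{n+1}-k_n)/k_n^2\le\sum_i i^{-2}$, so it converges a.s. The sequence $\sum_{i<k_n}1/i-\log k_n$ also converges, which proves (a). Part (b) follows from $(k+1)^{[r]}-k^{[r]}=rk^{[r]}/k$.
\end{proof}

Combining (a) with (\ref{eq:clock}) gives an exact growth law: for some random $W\in(0,\infty)$,
\begin{equation}\label{eq:law}
\alpha_n\sim W\exp\Big(\sum_{j<n}\omega_j(u_j-1)\Big)\quad\text{a.s.}
\end{equation}
Let $\kl(s\|s')$ be the KL divergence between Bernoulli laws. For $\zeta>1$ and $\delta>0$, define
\[
\kappa=\max\{x\in[1,\zeta]:\kl(x/\zeta\,\|\,1/\zeta)\le\delta\}.
\]

\begin{thm}\label{thm:exp}
The following statements hold.
\begin{enumerate}
\item[(a)] Almost surely on the event that (H1) and (H2) hold for all large $n$,
\[
k_n=O(\log^\kappa n),\qquad\alpha_n=O(\log^{\kappa-1}n).
\]
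Moreover, $\kappa<1+\zeta\sqrt{\delta/2}$.
\item[(b)] No smaller exponent follows from (H1) and (H2) alone. There are densities $p$, $L_0$ and $q_n\equiv q$ satisfying both, for which $k_n/\log^\kappa n$ has an a.s.\ limit in $(0,\infty)$.
\item[(c)] With neither assumption, $\liminf k_n/\log^{\kappa_0}n>0$ a.s., where $\kappa_0=(\int\sqrt{pL_0})^2$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

For example, when $\zeta=100$ and $\delta=0.01$, the exponent in (\ref{eq:old}) is about $8.07$, while $\kappa\approx2.70$. Like (\ref{eq:old}), part (a) applies to any rule with $\tau_n\le\alpha_nl_n(y_{n+1})/n$.

\section{Logarithmic Growth \& Stability without a Bounded Likelihood Ratio}\label{sec:log}
By Proposition \ref{prop:fail}, a guarantee for Gaussian mixture data cannot rest on (H1). In the next two subsections, let
\[
p=\sum_{j=1}^K\pi_j\,\mN(\theta_j,\Sigma_j),
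\]
with positive weights and distinct components. The dimension and $K$ are arbitrary, and no separation is assumed.

\subsection{Known Covariance}
\begin{thm}\label{thm:known}
Suppose that $\Sigma_j=\Sigma$ for all $j$, and run ASUGS with known covariance $\Sigma$. There are constants $C,\eta_*>0$, depending only on $p$ and the hyperparameters, such that the following hold with $\mE=\{\liminf_n\|q_n-p\|_1<\eta_*\}$.
\begin{enumerate}
\item[(a)] Almost surely, $k_n=O(\log^Cn)$.
\item[(b)] Almost surely on $\mE$, $\|q_n-p\|_1\to0$ and
\[
\lim_{n\to\infty}\frac{k_n}{\log n}=\lim_{n\to\infty}\alpha_n\in(0,\infty).
\]
\item[(c)] $\PP(\mE)>0$. If $K=1$, then $\PP(\mE)=1$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices B--D.
\end{proof}

By Pinsker's inequality, $\mE$ occurs whenever (H2) holds infinitely often with some $\delta<\eta_*^2/2$. In this model, a small fixed $\delta$ thus suffices for the exact order $\log n$ and for convergence of the concentration parameter.

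\subsection{Unknown Covariance}
For the normal-Wishart model, we replace both (H1) and (H2) by a condition at a single time. Let $t(y)$ be the vector of monomials in $y$ of degree at most two, including the constant. Define
\[
s_n=\Big(\frac1n\sum_{i\le n}\one\{\gamma_i=j\}\,t(y_i)\Big)_{j\le K},\qquad
s^*=\Big(\pi_j\int t\,d\mN(\theta_j,\Sigma_j)\Big)_{j\le K}.
\]
Fix $0<b<a<1/2$. Call the state at time $N$ \emph{accurate} if $|s_N-s^*|\le N^{-a}$ for some numbering of the classes. Additional small classes are allowed. If the first $N$ labels are the true ones, Chebyshev's inequality shows that the state is accurate with probability $1-O(N^{2a-1})$.

\begin{thm}\label{thm:unknown}
Run ASUGS with unknown covariance from an accurate state at time $N$, and let $n_*=\lfloor\exp(N^b)\rfloor$. As $N\to\infty$, uniformly over accurate states:
\begin{enumerate}
\item[(a)] $\max_{N\le n\le n_*}\|q_n-p\|_1\to0$ in probability.
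\item[(b)] For every $x\ge1$, with probability at least $1-1/x-o(1)$,
\[
\alpha_n\le x\alpha_N\quad\text{and}\quad
k_n\le xk_N\frac{\lambda+\log n}{\lambda+\log N}\qquad\text{for all }N\le n\le n_*.
\]
\item[(c)] Suppose that $\nu_0>d+1$ and that $k_N=k$ is fixed. If $n\le n_*$ and $\log n/\log N\to\infty$, then $k_n\log N/\log n$ converges in law to $\mathrm{Gamma}(k,1)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

In particular, for any $\epsilon>0$, a correct clustering of the first $\log^{2+\epsilon}n$ samples gives $k_n=O_P(\log n)$. All later labels are chosen by the algorithm, without pruning or merging.

\subsection{Damping of Innovations}
No positive choice of $\alpha_n$ in (\ref{eq:tau}) controls $k_n$ on every stream. Indeed, by Proposition \ref{prop:fail} we can successively pick $y_{n+1}$ so that $\tau_n\ge1-2^{-n-1}$ when all classes are singletons. Then $k_n=n$ for all $n$ with probability at least $1/2$.

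One additional scalar removes this possibility. Set $\beta_1=1$ and replace (\ref{eq:tau}) by
\begin{equation}\label{eq:damp}
v_n=\frac{l_n(y_{n+1})}{n+(\alpha_n+\beta_n)l_n(y_{n+1})},\qquad
\tau_n=\alpha_nv_n,\qquad\beta_{n+1}=\beta_n(1+v_n).
\end{equation}
The other steps are unchanged. One may view $\beta_n$ as the soft count of a background component with fixed density $L_0$. Background components appear in \cite{BR}, and multiplicative updates of this type give regret bounds free of the largest LR in \cite{OLL}.

\begin{thm}\label{thm:damp}
Under (\ref{eq:damp}), in either model, the following hold.
\begin{enumerate}
\item[(a)] For every data sequence, every $n$ and every $x>0$,
\[
\EE[k_n]\le e^{1/\lambda}\Big(1+\frac{\log n}\lambda\Big),\qquad
\PP\Big(\sup_j\alpha_j>\frac{xe^{1/\lambda}}\lambda\Big)\le2e^{-x/2}.
\]
In particular, $k_n=O(\log n)$ a.s.
\item[(b)] For i.i.d.\ data with an everywhere positive density $p$, almost surely on $\{\|q_n-p\|_1\to0\}$, we have $\beta_n/n\to0$ and $k_n=(\log n)^{1+o(1)}$.
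\end{enumerate}
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

Part (b) shows that the correction fades when the fit is consistent, and that the exponent one is then attained.

\subsection{Discussion}
Theorem \ref{thm:exp} strengthens (\ref{eq:old}) under the same assumptions. Its optimality statement concerns those assumptions, and the example is not a Gaussian ASUGS trajectory. Theorems \ref{thm:known} and \ref{thm:unknown} concern the original rule, while Theorem \ref{thm:damp} concerns a modified one.

Two questions remain open. We do not prove that $\PP(\mE)=1$ when $K\ge2$. For the original rule with unknown covariance, we do not prove logarithmic growth from an arbitrary start or beyond $n_*$. The difficulty is that a covariance error $\epsilon$ can make $p/q_n$ of order $e^{c\epsilon|y|^2}$, which the polynomial tail of $L_0$ does not offset.

\section{Conclusion}\label{sec:concl}
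We identified the optimal growth exponent for ASUGS under bounded LR and KL divergence. Since the LR is unbounded for Gaussian mixtures, we also proved logarithmic growth without that assumption: for all time with known covariance once the fit is good enough, over a stretched-exponential horizon with unknown covariance, and on every stream after a scalar correction.

\appendix
\section{Appendix A}
\begin{proof}[Proof of Theorem \ref{thm:exp}]
(a) We invert the binary divergence, as in PAC-Bayesian bounds \cite{Seeger}. Put $f=\min(l_n/\zeta,1)$, $s=\int fp$ and $s'=\int fq_n\le1/\zeta$. Under (H1), $u_n\le\int l_np=\zeta s$. If $s>1/\zeta$, monotonicity and data processing give
\[
\kl(s\|1/\zeta)\le\kl(s\|s')\le D(p\|q_n)\le\delta.
\]
Hence $u_n\le\int l_np\le\kappa$ for large $n$, and Lemma \ref{lem:mart}(a) with (\ref{eq:clock}) gives the bounds. Since $\kappa>1$, the strict form of Pinsker's inequality gives $2(\kappa-1)^2/\zeta^2<\delta$.

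(b) Take a positive density $q$ and a set $A$ with $\int_Aq=1/\zeta$. Let
\[
L_0=\zeta q\one_A,\qquad p=\kappa q\one_A+\frac{\zeta-\kappa}{\zeta-1}\,q\one_{A^c}.
\]
Then (H1) holds, $D(p\|q)=\kl(\kappa/\zeta\|1/\zeta)\le\delta$, and $u_n=\kappa/(1+\zeta\alpha_n/n)$. Since $k_n\le n$, we have $\sum_n\omega_n\alpha_n/n<\infty$. The claim follows from (\ref{eq:law}).

(c) By Cauchy--Schwarz, $\kappa_0\le u_n\int\tilde q_n=u_n(1+\alpha_n/n)$. Use the same summability and (\ref{eq:law}).
\end{proof}

\section{Appendix B}
In Appendices B--D, an affine change of variables gives $\Sigma=I$ and $\mu_0=0$. Let $\phi_\mu$ be the density of $\mN(\mu,I)$, with $\nabla\phi_\mu$ its gradient in $\mu$. Positive constants $C,c$ depend only on $p$ and the hyperparameters.

Put $M=1+\EE e^{|y_1|^2/4}<\infty$. Let $\mG$ be the set of probability measures $G$ with $\int e^{|\mu|^2/4}dG\le2M$. For $G\in\mG$ and $g=\int\phi_\mu\,dG$, Jensen's inequality gives
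\begin{equation}\label{eq:env}
g(y)\ge\phi_0(y)e^{-C(1+|y|)},\qquad \frac{p(y)}{g(y)}\le\bar w(y):=e^{C_0(1+|y|)}
\end{equation}
for a suitable constant $C_0$. Define
\[
V=D(p\|g),\qquad U(\mu)=\int\frac pg\,\phi_\mu,\qquad
J=\int\big((U-1)^2+|\nabla U|^2\big)\,dG.
\]
The function $U-1$ is the mixture gradient of \cite{Lindsay}. We have $\int U\,dG=1$. By (\ref{eq:env}), $U$ and its first two derivatives are bounded by $Ce^{C|\mu|}$.

Let $G_n$ put mass $m_h/n$ at each $\mu_h$, and define $g_n,V_n,J_n$ accordingly. Call $n$ \emph{regular} if $\sum_{i\le n}e^{|y_i|^2/4}\le Mn$. Convexity gives $m_he^{|\mu_h|^2/4}\le\sum_{\gamma_i=h}e^{|y_i|^2/4}$, so $G_n\in\mG$ at regular times. Also $L_h\ge c\phi_{\mu_h}$ and $\|L_h-\phi_{\mu_h}\|_1\le C/m_h$. After enlarging $C_0$, at regular times we therefore have
\begin{equation}\label{eq:reg}
\frac p{\tilde q_n}\le\frac p{q_n}\le\bar w,\qquad
u_n\le\int\bar wL_0\le C,\qquad
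\sum_h\frac{m_h}n\|L_h-\phi_{\mu_h}\|_1\le\frac{Ck_n}n.
\end{equation}

\begin{lem}\label{lem:descent}
Let $R_n=2\sqrt{\log(M(n+1))}$ and $\iota=\one\{|y_{n+1}|\le R_n\}$. If $n$ is regular and $k_n\le\sqrt n$, then
\[
\EE[\iota(V_{n+1}-V_n)\,|\,\mF_n]\le-\frac{J_n}{n+1}+Cn^{-1-c}.
\]
\end{lem}
\begin{proof}
All expectations are conditional on $\mF_n$, and all $n^{o(1)}$ factors are deterministic. Write $y=y_{n+1}$, $g=g_n$ and $g'=g_{n+1}$. Let $h$ be the selected class, with $m_h=0$ and $\mu_h=0$ for an innovation. Then
\[
\mu'=\mu_h+\frac{y-\mu_h}{c_0+m_h+1},\qquad
\Delta=(m_h+1)\phi_{\mu'}-m_h\phi_{\mu_h}
\]
satisfy $(n+1)(g'-g)=\Delta-g$. On $\{\iota=1\}$, all means have norm at most $R_n$ and $G_{n+1}\in\mG$. On the ball of radius $R_n$, the functions $\bar w$, $U$, $\nabla U$ and $\nabla^2U$ are bounded by $n^{o(1)}$. From $\log x\le x-1$,
\begin{equation}\label{eq:split}
V_{n+1}-V_n\le-\frac{X-1}{n+1}+\int\frac{p\,(g'-g)^2}{gg'},\qquad X=\int\frac pg\,\Delta.
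\end{equation}

\emph{First term.} On $\{\iota=1\}$, Taylor's theorem gives
\[
X=U(\mu_h)+\nabla U(\mu_h)\cdot(y-\mu_h)+O\big(n^{o(1)}/(m_h+1)\big),
\]
and in particular $|X|\le n^{o(1)}$. Compare the law of $(y,h)$ with the probability law of density $(m_h/n)\phi_{\mu_h}(y)p(y)/g(y)$. By (\ref{eq:reg}), their $L^1$ distance on $\{\iota=1\}$ is at most
\[
2\EE[\tau_n]+2\int_{|y|\le R_n}\frac pg\sum_h\frac{m_h}n|L_h-\phi_{\mu_h}|\le n^{-1/2+o(1)}.
\]
Under the comparison law, class $h$ has probability $(m_h/n)U(\mu_h)$, and the integral of $y-\mu_h$ over that event is $(m_h/n)\nabla U(\mu_h)$. The two leading terms of $X$ therefore have mean $\int(U^2+|\nabla U|^2)dG_n=1+J_n$. The remainder contributes at most $n^{o(1)}k_n/n$. Under both laws $y$ has density $p$, so $\PP(\iota=0)\le1/n$, and Cauchy--Schwarz bounds the truncation error by $n^{-1/2+o(1)}$. Thus
\[
\EE[\iota(X-1)]=J_n+O(n^{-1/2+o(1)}).
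\]

\emph{Second term.} We have
\begin{equation}\label{eq:Delta}
|\Delta|\le\phi_{\mu'}+|y-\mu_h|\int_0^1|\nabla\phi_{\mu_h+s(\mu'-\mu_h)}|\,ds,
\end{equation}
so $\|g'-g\|_\infty\le n^{-1+o(1)}$ when $\iota=1$. Let $B=\{z:|z|^2>\log n\}$. On $B^c$, (\ref{eq:env}) gives $g'\ge n^{-1/2-o(1)}$. This region contributes at most $n^{-3/2+o(1)}$ to the integral in (\ref{eq:split}).

On $B$, the integrand is at most $\bar w|g'-g|\le\bar w(g+|\Delta|)/n$. Put $\rho=\frac12\sqrt{\log n}$. The integral $\int_B\bar w(\phi_\mu+|\nabla\phi_\mu|)$ is at most $n^{o(1)}$ for $|\mu|\le R_n$, and at most $n^{-1/8+o(1)}$ for $|\mu|\le\rho$. Both $\PP(|y|>\rho)$ and $G_n(|\mu|>\rho)$ are at most $Mn^{-1/16}$. An existing class $h$ is selected with probability at most $(m_h/n)\int\bar wL_h\le n^{o(1)}m_h/n$, so $\PP(|\mu_h|>\rho)\le n^{-1/16+o(1)}$. Together with (\ref{eq:Delta}), these bounds give
\[
\EE\Big[\iota\int_B\bar w\,(g+|\Delta|)\Big]\le n^{-1/16+o(1)}.
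\]
Substitution into (\ref{eq:split}) proves the lemma.
\end{proof}

\section{Appendix C}
The next inequality is uniform in the number of atoms of $G$. Its first step is a local moment bound of the kind established in \cite{GvH}. We derive it with test functions, a method used for well-separated mixtures in \cite{ZXFD}.

\begin{lem}\label{lem:grad}
There are $v_*,c>0$ such that $J\ge cV^{3/2}$ for every $G\in\mG$ with $V\le v_*$.
\end{lem}
\begin{proof}
Let $G^*$ be the true mixing measure, $\eta=\|g-p\|_1$ and $\chi^2=\int(g-p)^2/g$. We use the standard inequalities $\eta\le\chi$ and $\eta^2/2\le V\le\chi^2$, and may assume $\eta>0$.

\emph{Local moments.} Let $P$ be a polynomial, $z\in\RR^d$ and $0<s\le1/4$. The function $P(\mu)e^{-s|\mu|^2+z\cdot\mu}$ is a combination of derivatives of a Gaussian of variance $1/(2s)>1$. Hence it equals $\int\psi\,\phi_\mu$ for a bounded $\psi$. Every linear combination $f$ of such functions and constants thus satisfies $|\int f\,d(G-G^*)|\le C_f\eta$. The choice $f(\mu)=\prod_j(1-e^{-|\mu-\theta_j|^2/(4K)})$ gives
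\begin{equation}\label{eq:dist}
\int\min\big(1,\min_j|\mu-\theta_j|^2\big)\,dG\le C\eta.
\end{equation}
Take $r\le1$ small enough that the balls $B_j$ of radius $r$ about the $\theta_j$ are disjoint, and let $B_0$ be their complement. Writing $x=\mu-\theta_j$ on $B_j$, put
\[
A_j=G(B_j)-\pi_j,\qquad b_j=\int_{B_j}x\,dG,\qquad Q_j=\int_{B_j}xx^TdG.
\]
With constants independent of $r$,
\begin{equation}\label{eq:mom}
\operatorname{tr}Q_j\le C\eta,\qquad G(B_0)+|A_j|+|b_j|\le C\eta/r^2.
\end{equation}
The bounds on $Q_j$ and $G(B_0)$ follow from (\ref{eq:dist}). For the others, use Hermite interpolation to choose $f=Pe^{-|\mu|^2/4}$ whose values and first partial derivatives at $\theta_1,\dots,\theta_K$ all vanish, except for one that equals $1$. Then $\int f\,d(G-G^*)$ is $A_j$ or a coordinate of $b_j$, up to $O(G(B_0)+\sum_i\operatorname{tr}Q_i)$.

\emph{A descent direction.} Define $(\sigma,v)=(1,0)$ on $B_0$, and
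\[
\sigma=\frac{A_j}{\pi_j},\qquad v=\frac{b_j}{2\pi_j}+\frac x2\qquad\text{on }B_j.
\]
Let $Z=\int(\sigma\phi_\mu+v\cdot\nabla\phi_\mu)\,dG$. The function $F(y)=\phi_0(y)e^{C(1+|y|)}$ bounds $\phi_\mu$ and its first three derivatives for $\mu$ in the balls. By Taylor's theorem and (\ref{eq:mom}), both
\[
\int_{B_j}\phi_\mu\,dG-\pi_j\phi_{\theta_j}\qquad\text{and}\qquad
\int_{B_j}(\sigma\phi_\mu+v\cdot\nabla\phi_\mu)\,dG
\]
are equal to
\[
A_j\phi_{\theta_j}+b_j\cdot\nabla\phi_{\theta_j}+\tfrac12\operatorname{tr}(Q_j\nabla^2\phi_{\theta_j})+O(r\eta+\eta^2/r^4)F.
\]
The contributions of $B_0$ to $g-p$ and to $Z$ coincide. Hence $|Z-(g-p)|\le C(r+\eta/r^4)\eta F$. By (\ref{eq:env}), $\int F^2/g\le C$, so Cauchy--Schwarz gives
\[
\int(1-p/g)Z\ge\chi^2-C(r+\eta/r^4)\eta\chi\ge\chi^2/2,
\]
once we fix $r$ small and then $v_*$ small. On the other hand,
\[
\int(1-p/g)Z=-\int\big(\sigma(U-1)+v\cdot\nabla U\big)dG\le C\sqrt{J\eta},
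\]
because $\int(\sigma^2+|v|^2)dG\le C\eta$ for the fixed $r$. Therefore $J\ge c\chi^4/\eta\ge c\chi^3\ge cV^{3/2}$.
\end{proof}

\section{Appendix D}
\begin{proof}[Proof of Theorem \ref{thm:known}]
(a) By the strong law, all large $n$ are a.s.\ regular. Apply (\ref{eq:reg}) and (\ref{eq:law}).

(b) Let $T$ be the first $n\ge N$ that is not regular or has $k_n>\sqrt n$, and put $Y_n=V_n\one\{T>n\}$. Regularity of $n+1$ implies $\iota=1$. For $n\ge N$, Lemma \ref{lem:descent} therefore gives
\begin{equation}\label{eq:super}
\EE[Y_{n+1}|\mF_n]\le Y_n-\frac{J_n\one\{T>n\}}{n+1}+Cn^{-1-c}.
\end{equation}
Thus $Y_n+\sum_{N\le j<n\wedge T}J_j/(j+1)+\sum_{j\ge n}Cj^{-1-c}$ is a nonnegative supermartingale, and it converges a.s. By the proof of (a), a.s.\ $T=\infty$ for some $N$. Consequently $V_n$ has a finite limit $V_\infty$, and $\sum J_n/n$ converges when summed over large $n$. In particular $\liminf J_n=0$, and Lemma \ref{lem:grad} gives
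\begin{equation}\label{eq:gap}
V_\infty=0\quad\text{or}\quad V_\infty\ge v_*.
\end{equation}

By (\ref{eq:env}) and Cauchy--Schwarz,
\[
V\le\int\bar w\,(p-g)_+\le\Big(\int\bar w^2p\Big)^{1/2}\|p-g\|_1^{1/2}.
\]
Also $\|q_n-g_n\|_1\to0$ by (\ref{eq:reg}). If $\eta_*$ is small enough, it follows that $V_\infty=0$ on $\mE$. On this event $q_n\to p$ in $L^1$, and Lemma \ref{lem:grad} gives $\sum_nV_n^{3/2}/n<\infty$.

For large $n$, put $\eta_n=\|\tilde q_n-p\|_1\le\sqrt{2V_n}+Cn^{-1/2}$. Splitting at radius $R$ and using (\ref{eq:env}) and (\ref{eq:reg}), we find
\[
|u_n-1|\le\int L_0\,|p/\tilde q_n-1|\le Ce^{R^2}\eta_n+Ce^{-cR^2}.
\]
The choice $R^2=\frac12\log(1/\eta_n)$ yields $|u_n-1|\le C\eta_n^\vartheta$ for a constant $\vartheta\in(0,1)$. By Young's inequality,
\[
\omega_nV_n^{\vartheta/2}\le\frac{V_n^{3/2}}n+\frac1{n(\lambda+\log n)^{3/(3-\vartheta)}}.
\]
Both terms are summable. Hence $\sum_n\omega_n|u_n-1|<\infty$, and (\ref{eq:law}) proves (b).

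(c) Consider the event
\[
\mathcal A_N=\Big\{k_N\le K,\quad V_N\le v_*/2,\quad \sum_{i\le N}e^{|y_i|^2/4}\le(M-\tfrac12)N\Big\}.
\]
The partition by true components meets these conditions with probability tending to one. Given the data, ASUGS produces each partition with positive probability. So $\PP(\mathcal A_N)>0$ for large $N$.

Condition on a history in $\mathcal A_N$. A later irregular time requires a random walk with drift $-1$ to exceed $N/2$, which has probability $o(1)$. For large $N$, the process $k_n/\sqrt n$ stopped at $T$ is a supermartingale, since $1+C\omega_n\le\sqrt{1+1/n}$. It exceeds $1$ with probability at most $K/\sqrt N$. Thus $T=\infty$ with probability $1-o(1)$. By (\ref{eq:super}), Fatou's lemma and Markov's inequality, $\lim Y_n\ge v_*$ has probability at most $1/2+o(1)$. By (\ref{eq:gap}), $V_\infty=0$ with positive probability, and then $\mE$ occurs.

Finally, let $K=1$. The set $\mG$ is weakly compact, and $V,J$ are continuous on it by (\ref{eq:env}) and uniform integrability. Hence a.s.\ some $G\in\mG$ has $J=0$ and $V=V_\infty$. We have $\int(\mu-\theta_1)\phi_\mu\,dG=-g\nabla_y\log(p/g)$. Integration by parts, as in \cite{XFD}, gives
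\[
0=\int(\mu-\theta_1)\cdot\nabla U\,dG=-\int p\,|\nabla_y\log(p/g)|^2.
\]
So $g=p$ and $V_\infty=0$.
\end{proof}

\section{Appendix E}
For $s$ near $s^*$, let $g_j(\cdot;s)$ be the multiple of a Gaussian density with $\int t\,g_j=s_j$. Write $g_j^*=g_j(\cdot;s^*)$, so that $\sum_jg_j^*=p$. The population EM map is
\[
H_j(s)=\int t\,p\,\frac{g_j(\cdot;s)}{\sum_ig_i(\cdot;s)}.
\]
It satisfies $H(s^*)=s^*$. It is smooth near $s^*$, because the $s$-derivatives of the ratio are polynomially bounded in $y$. We include a proof of its well-known local stability.

\begin{lem}\label{lem:EM}
There is an inner product such that $\langle s-s^*,H(s)-s\rangle\le-c\|s-s^*\|^2$ near $s^*$.
\end{lem}
\begin{proof}
Put $A_j=\int tt^Tg_j^*$ and $\langle z,z'\rangle=\sum_jz_j^TA_j^{-1}z_j'$. The derivative of $\log g_j$ at $s^*$ in direction $z$ is the polynomial $P_j=t^TA_j^{-1}z_j$. With $\dot g=\sum_jP_jg_j^*$,
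\[
(H'(s^*)z)_j=z_j-\int t\,g_j^*\frac{\dot g}p,\qquad
\langle z,H'(s^*)z-z\rangle=-\int\frac{\dot g^2}p.
\]
Suppose $z\ne0$. Choose a line on which no nonzero $P_j$ vanishes identically and no ratio $g_i^*/g_j^*$, $i\ne j$, is constant. One term of $\dot g$ dominates at infinity along this line, so $\dot g\not\equiv0$. The quadratic form is thus negative definite, and Taylor's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Choose $b<b_1<b_2<a$, and put $\epsilon=N^{-b_1}$ and $\epsilon'=N^{-b_2}$. Define
\[
\hat q_n=\sum_{j\le K}\frac{m_j}nL_j,\qquad e_n=1-\sum_{j\le K}\frac{m_j}n.
\]
Then $e_N\le CN^{-a}$ and $k_n\le K+ne_n$. Let $T$ be the first $n\ge N$ with $\|s_n-s^*\|>\epsilon$ or $e_n>\epsilon'$. We will show that $\PP(T\le n_*)\to0$. The one-step estimates below are uniform over $N\le n\le n_*$ with $n<T$. Fix $C_1$ such that $\int_{|y|^2>C_1\log x}(1+|y|^2)p\le x^{-3}$ for all $x\ge2$.

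\emph{Step 1: the predictive density.} For $j\le K$, the quantities $\mu_j$ and $S_j/(\nu_j+1)$ are within $O(1/n)$ of the mean and covariance of $g_j(\cdot;s_n)$. Apply Stirling's formula and $0\le x-\log(1+x)\le x^2/2$ to (\ref{eq:student}). This gives
\begin{equation}\label{eq:approx}
\Big|\log\frac{m_jL_j(y)}{n\,g_j(y;s_n)}\Big|\le\frac{C(1+|y|^4)}n.
\end{equation}
Since $\epsilon\log n_*\to0$, it follows that
\begin{equation}\label{eq:ratio}
\Big|\log\frac{\hat q_n(y)}{p(y)}\Big|\le C\epsilon(1+|y|^2)=o(1)\qquad\text{for }|y|^2\le C_1\log n.
\end{equation}
As $\|q_n-p\|_1\le2\int(p-\hat q_n)_+$ and $\alpha_n/n\le2\epsilon'$, we obtain
\begin{equation}\label{eq:L1}
\|q_n-p\|_1+\|\tilde q_n-p\|_1\le C\epsilon.
\end{equation}
Outside the ball in (\ref{eq:ratio}), use $L_0/\tilde q_n\le n(\lambda+\log n)$. This yields $u_n\le1+C\epsilon\log n\le2$, and hence
\begin{equation}\label{eq:upper}
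\sum_{N\le n<T\wedge n_*}\omega_n(u_n-1)_+\le C\epsilon N^b=o(1).
\end{equation}
By (\ref{eq:clock}) and Lemma \ref{lem:mart}(b), up to time $T\wedge n_*$ the ratio $\alpha_n/\alpha_N$ is at most $1+o(1)$ times a nonnegative martingale of mean one.

\emph{Step 2: the additional classes.} Put $\varrho_n=1-\hat q_n/q_n$, so that $p\varrho_n\le(q_n-\hat q_n)p/\hat q_n$. Regard $\tau_n$ as a function of the next observation, with $\int p\tau_n\le2\alpha_n/n\le4\epsilon'$. Splitting at $|y|^2=C_1\log N$ and using (\ref{eq:ratio}) gives
\begin{equation}\label{eq:leak}
\int p\varrho_n\le e_n+C\epsilon\epsilon'\log N,\qquad
\int(1+|y|^2)\,p\,(\varrho_n+\tau_n)\le C\epsilon'\log N.
\end{equation}
Now $e_{n+1}-e_n=(\one\{\gamma_{n+1}>K\}-e_n)/(n+1)$. Summing expectations, and using $\EE[\alpha_n\one\{T>n\}]\le2\alpha_N$ from Step 1, we find
\[
\EE[e_{T\wedge n_*}]\le e_N+C\epsilon\epsilon'N^b\log N+C\alpha_N/N=o(\epsilon').
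\]
Thus $\PP(e_{T\wedge n_*}>\epsilon')\to0$.

\emph{Step 3: the main classes.} Given $y$, class $j\le K$ is selected with probability $(1-\tau_n)(1-\varrho_n)m_jL_j/(n\hat q_n)$. Normalized weights are Lipschitz functions of the log-weights, so (\ref{eq:approx}) and (\ref{eq:leak}) imply
\[
s_{n+1}=s_n+\frac{H(s_n)-s_n+\rho_n+\xi_{n+1}}{n+1},\qquad
\|\rho_n\|\le C\epsilon'\log N=o(\epsilon).
\]
Here $\xi_{n+1}$ is a martingale difference with bounded conditional variance. Let $Z_n=\sum_{N\le i<n\wedge T}\xi_{i+1}/(i+1)$. By Doob's inequality, $\max_{n\le n_*}\|Z_n\|\le N^{-a}$ with probability $1-O(N^{2a-1})$. On this event, Lemma \ref{lem:EM} shows that $z_n=s_n-s^*-Z_n$ satisfies
\[
\|z_{n+1}-z_n\|\le\frac{C\epsilon}n,\qquad
\|z_{n+1}\|^2-\|z_n\|^2\le\frac{-2c\|z_n\|^2+o(\epsilon^2)}{n+1}.
\]
So $\|z_n\|$ decreases whenever it exceeds $\epsilon/4$. Since $\|z_N\|=o(\epsilon)$, it stays below $\epsilon/2$ up to and including time $T\wedge n_*$. Then $\|s_{T\wedge n_*}-s^*\|<\epsilon$.

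Steps 2 and 3 give $\PP(T\le n_*)\to0$. Part (a) follows from (\ref{eq:L1}). Part (b) follows from the maximal inequality for the martingale in Step 1.

\emph{Step 4: the limit law.} By (\ref{eq:L1}) and the tail of $L_0$,
\[
1-u_n\le\int_{|y|\le R}L_0\frac{|\tilde q_n-p|}p+\int_{|y|>R}L_0
\le Ce^{CR^2}\epsilon+CR^{-(\nu_0+1-d)}.
\]
Take $R^2=c\log N$ with $c$ small. If $\nu_0>d+1$, the right side is $o(1/\log N)$. Since $\sum_{N\le n<n_*}\omega_n=O(\log N)$, this and (\ref{eq:upper}) bound $\sum_{N\le n<T\wedge n_*}\omega_n|u_n-1|$ by a deterministic $o(1)$.

Let $\bar k_n$ agree with $k_n$ up to time $T$, and afterwards increase with probability $\bar k_n\omega_n$. Its rates $x_j$ satisfy $\sum|x_j-\omega_j|=o(1)$ and $\sum x_j^2=o(1)$ over $N\le j<n_*$. With $\Lambda=(\lambda+\log n)/(\lambda+\log N)$, Lemma \ref{lem:mart}(b) gives
\[
\EE[\bar k_n^{[r]}]=(1+o(1))\,k^{[r]}\Lambda^r.
\]
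Since $\Lambda\to\infty$, the moments of $\bar k_n/\Lambda$ converge to $k^{[r]}$. These are the moments of $\mathrm{Gamma}(k,1)$, and they determine it. Finally $\PP(\bar k_n\ne k_n)\to0$, which proves (c).
\end{proof}

\section{Appendix F}
\begin{proof}[Proof of Theorem \ref{thm:damp}]
(a) Fix the data sequence. The increments $d_j=\beta_{j+1}-\beta_j=\beta_jv_j$ lie in $[0,1]$, and
\[
\sum_{j<n}v_j=\sum_{j<n}\frac{d_j}{1+\sum_{i<j}d_i}\le\sum_{j<n}\frac1j.
\]
Indeed, the middle expression is convex in each $d_j$, and at each vertex of $[0,1]^{n-1}$ it is a harmonic sum with at most $n-1$ terms. Put $x_j=v_j/(\lambda+\log j)$. Summation by parts and (\ref{eq:clock}) give, on every path,
\[
\sum_{j<n}x_j\le\sum_{j<n}\omega_j\le\log\Lambda_n,\qquad
\Lambda_n=e^{1/\lambda}\Big(1+\frac{\log n}\lambda\Big).
\]
By Lemma \ref{lem:mart}(b), $(k_n/\Lambda_n)^r$ is bounded by a nonnegative martingale with initial value $r!$. The case $r=1$ bounds the mean. The maximal inequality gives
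\[
\frac{x^r}{r!}\,\PP\Big(\sup_nk_n/\Lambda_n>x\Big)\le1\qquad(r\ge0).
\]
Multiply by $2^{-r}$ and sum over $r$ to obtain the tail bound.

(b) Put $z_n=\beta_n/n\in(0,1]$, so that $z_{n+1}-z_n=(d_n-z_n)/(n+1)$. By Jensen's inequality under $q_n$,
\[
\EE[d_n|\mF_n]\le\int p\,\frac{z_nl_n}{1+z_nl_n}\le\frac{z_n}{1+z_n}+\|p-q_n\|_1.
\]
The drift of $z_n$ is thus at most $(-z_n^2/2+\|p-q_n\|_1)/(n+1)$. Its martingale part converges a.s., since the increments are $O(1/n)$.

Suppose $q_n\to p$ in $L^1$, and fix $\epsilon>0$. Eventually the drift is at most $-\epsilon^2/(4(n+1))$ whenever $z_n\ge\epsilon$. So $z_n$ returns below $\epsilon$ infinitely often, and the heights of its excursions above $\epsilon$ tend to zero. Hence $z_n\to0$. Since also $\alpha_n/n\to0$, Fatou's lemma for convergence in measure gives
\[
\liminf_n n\,\EE[v_n|\mF_n]=\liminf_n\int\frac{pL_0}{q_n+(z_n+\alpha_n/n)L_0}\ge1.
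\]
Lemma \ref{lem:mart}(a) now yields $k_n\ge(\log n)^{1-o(1)}$, and (a) gives the upper bound.
\end{proof}

\end{document}
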